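# CONTROLLABILITY OF THE SWEEPING PROCESS FOR ENSEMBLES OF CONVEX BODIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** One controlled half-space of $\mathbb R^n$, $n\ge2$, sweeps a compact family of convex bodies, which translate and do not interact. The normal and offset of the half-space move at bounded rates, and the final time is free. We determine when this system is controllable. Call the family *separated* if no two members are translates of each other ($n\ge3$), or if no two have the same width in every direction ($n=2$). All continuous placements of the bodies can be reached exactly if and only if the family is separated and finite. They can be reached up to any uniform error if and only if it is separated and totally disconnected. Separation alone characterizes approximate controllability in $L^p$, $1\le p<\infty$, for all probability measures on the family, and also uniform approximation of all continuous placements along a hyperplane. For finite separated families, the minimal time grows linearly when a nonconstant target is dilated.

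**Keywords.** sweeping process, controlled moving set, ensemble controllability, minimal time, support function.

**AMS (MOS) subject classification:** 93B05, 49J21, 34A60, 52A20

# 1 Introduction and Problem Formulation

In Moreau's sweeping process [17], a point is carried by a moving convex set according to
$$\dot x(t)\in-N\big(x(t);C(t)\big),$$
where $N$ is the normal cone of convex analysis. Colombo, Henrion, Hoang and Mordukhovich [8] proposed to treat the moving set as the control. Their principal model is the half-space
$$C(t)=\{x\in\mathbb R^n\mid\langle u(t),x\rangle\le b(t)\},\qquad \|u\|=1,\quad\|\dot u\|\le L_u,\quad|\dot b|\le L_b,\tag{1.1}$$
which we call the *wall*. The theory that grew out of [8] concerns mainly existence, stability and necessary optimality conditions; see [7, 9, 15]. This paper addresses the prior question of what the control (1.1) can accomplish.

For one point the question is easy. For several points swept by the same wall there is a rigid obstruction: their distances never increase. Earlier work on steering many points respects it. Dumitrescu and Jiang [10] gather planar point sets with a sweeping line. Bressan, Mazzola and Nguyen [5] reproduce a given sweeping process with a repelling agent. Half-space projections in a larger space are the building blocks of Goujon's approximation of 1-Lipschitz maps [13]. In dimension one a similar restriction survives when the swept objects have different sizes, since a family of play operators started at rest depends 1-Lipschitz continuously on the threshold [6].

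We show that for $n\ge3$ any difference of shape, however small, removes the obstruction. In the plane the same is true of any difference of width.

Fix $n\ge2$ and $L_u,L_b>0$. Let $\Theta$ be a nonempty compact metric space. Let $\theta\mapsto K_\theta$ be a Hausdorff continuous family of nonempty compact convex subsets of $\mathbb R^n$, called *bodies*, with support functions $h_\theta$. The bodies translate, do not interact, and are all swept by the wall (1.1). Thus the position of the body $x(t,\theta)+K_\theta$ obeys
$$\dot x(t,\theta)\in-N\big(x(t,\theta);C_\theta(t)\big),\qquad C_\theta(t):=\{x\mid\langle u(t),x\rangle+h_\theta(u(t))\le b(t)\}.\tag{1.2}$$
For $m$ bodies this is a polyhedral sweeping process in $\mathbb R^{nm}$ whose control has only $n$ degrees of freedom.

A *placement* is an element of $X:=C(\Theta;\mathbb R^n)$. A wall *confines* a placement $x$ if it contains all the sets $x(\theta)+K_\theta$. We write $x\rightsquigarrow y$ if some control (1.1), defined on some interval $[0,T]$ and starting from a wall that confines $x$, steers $x$ to $y$. Put
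$$\mathcal R(x):=\{y\mid x\rightsquigarrow y\},$$
and let $\overline{\mathcal R}(x)$ be its closure in $X$. For a unit vector $u$, a placement is *$u$-flat* if $\langle u,x(\theta)\rangle+h_\theta(u)$ is a constant, called its *level*. This means that all the bodies touch one wall.

Two bodies are *alike* if their orthogonal projections onto each hyperplane are translates of each other. For $n\ge3$ this means that the bodies are translates, and for $n=2$ that they have the same width in every direction (Proposition 2.3). The family is *separated* if $K_\theta$ and $K_{\theta'}$ are alike only when $\theta=\theta'$. Our main result, Theorem 6.1, gives the following criteria for every initial placement $x_0$.

| Property | Necessary and sufficient condition |
|---|---|
| $\mathcal R(x_0)=X$ | separated, $\Theta$ finite |
| $\overline{\mathcal R}(x_0)=X$ | separated, $\Theta$ totally disconnected |
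| $\mathcal R(x_0)$ is dense in $L^p(\mu;\mathbb R^n)$, $1\le p<\infty$, for every probability $\mu$ | separated |
| $\overline{\mathcal R}(x_0)$ contains all flat placements | separated |

One control can be chosen for all initial positions in a bounded region, so the wall sorts a mixture without observing it. The space $\Theta$ may be infinite-dimensional. For example, when $n\ge3$, one motion of the wall moves every convex body in the unit ball to a position that displays its volume, up to a prescribed error (Example 6.6).

Steering a parametrized family by a common input is the subject of ensemble control. For smooth systems it has been studied by Lie algebraic methods [1, 4, 16], which do not apply directly to the discontinuous and irreversible dynamics (1.2). Manipulation without sensors goes back in robotics to work such as [12], and the role of the width function in recognizing planar parts appears in [20]. We know of no earlier controllability criterion for (1.2).

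Three proofs adapt known ideas. Lemma 4.1 is a version of the theorem of Hanin and Sellke on max-min strings [14]. The planar case of Proposition 5.1 is a continuous-time relative of the boundedness theorem of Bárány, Goodman and Pollack for successive projections onto lines [3]. The category argument against exact controllability follows Ball, Marsden and Slemrod [2].

Section 2 collects basic properties of (1.2). Section 3 contains the main construction: rolling the wall, pushing sideways and rolling back creates a barrier whose location depends on the shape of the body. Section 4 uses these barriers to reach targets, and Section 5 establishes the obstructions. Section 6 derives the criteria, estimates the minimal time, and gives examples.

# 2 Basic Properties of the Controlled System

Let $S$ and $\mathbb B$ be the unit sphere and the closed unit ball. Fix $\rho>0$ with $K_\theta\subset\rho\mathbb B$ for all $\theta$. Each $h_\theta$ is positively homogeneous and $\rho$-Lipschitz.

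A half-space with absolutely continuous unit normal and offset generates a unique absolutely continuous sweeping trajectory from each of its points [9, Theorem 2.2]. Hence (1.2) is well posed for each $\theta$. We have $\dot x=-\lambda u$, where $\lambda\ge0$ vanishes unless the body touches the wall. Differentiating the contact relation almost everywhere on the contact set gives
$$\lambda\le L_b+L_u(\|x\|+\rho).\tag{2.1}$$

Consider two bodies with support functions $h_1,h_2$ and trajectories $x_1,x_2$ under the same control. Put $d:=x_1-x_2$ and $g:=h_1-h_2$. If $\lambda_1>0$, the first body touches the wall, so $\langle u,d\rangle+g(u)\ge0$. If $\lambda_2>0$, the opposite inequality holds. Therefore
$$\dot d=-(\lambda_1-\lambda_2)u,\qquad(\lambda_1-\lambda_2)\big(\langle u,d\rangle+g(u)\big)\ge0.\tag{2.2}$$

**Proposition 2.1 (relative motion).** *Let $\delta:=\max_S|g|$ be the Hausdorff distance between the two bodies. Then*
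$$\|d(t)\|\le\|d(0)\|+\delta(1+L_ut).\tag{2.3}$$

**Proof.** Let $E:=\min_{|s|\le\delta}\|d-su\|$, and let $s$ be the unique minimizer. Almost everywhere,
$$\tfrac12\tfrac{d}{dt}E^2=-(\lambda_1-\lambda_2)(\langle u,d\rangle-s)-s\langle d-su,\dot u\rangle.$$
If $\langle u,d\rangle-s\ne0$, then $|\langle u,d\rangle|>\delta$, and this difference has the sign of $\langle u,d\rangle+g(u)$. So the first term on the right is nonpositive by (2.2). The second is at most $\delta L_uE$. Hence $E(t)\le\|d(0)\|+\delta L_ut$, and (2.3) follows from $\|d\|\le E+\delta$. △

In particular, $x(t,\cdot)$ remains continuous in $\theta$. For a fixed body, the solution depends nonexpansively on its initial value.

**Proposition 2.2 (elementary operations).** *The relation $\rightsquigarrow$ does not change if all Lipschitz controls are allowed. It is transitive and has the following properties.*

**(a)** *If $x\rightsquigarrow y$ and $a\in\mathbb R^n$, then $x+a\rightsquigarrow y+a$.*

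**(b)** *For $u\in S$ and $b\in\mathbb R$ we have $x\rightsquigarrow P_{u,b}x$, where the* push *$P_{u,b}$ is defined by*
$$(P_{u,b}x)(\theta):=x(\theta)-\big(\langle u,x(\theta)\rangle+h_\theta(u)-b\big)_+u.$$

**(c)** *If $x\in\overline{\mathcal R}(x_0)$, then $\overline{\mathcal R}(x)\subset\overline{\mathcal R}(x_0)$.*

**(d)** *For each bounded subset of $X$, one control sends all its elements to the same placement.*

**Proof.** The dynamics is rate independent, so any Lipschitz control can be slowed down to satisfy (1.1). To concatenate two controls, retract the wall far away, turn it, and advance it to the next initial wall. No body moves during this maneuver.

For (a), replace $b$ by $b+\langle u,a\rangle$. For (b), advance a distant wall with fixed normal $u$.

For (c), let $x\rightsquigarrow y$ and let $x'\in\mathcal R(x_0)$ be close to $x$. Precede the control from $x$ to $y$ by an approach from a distant wall that confines both $x$ and $x'$. The resulting control takes $x'$ to within $\|x'-x\|_\infty$ of $y$.

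For (d), apply $P_{e_1,b},\dots,P_{e_n,b}$ with $b$ sufficiently negative, where $(e_i)$ is the standard basis. The $i$-th coordinate becomes $b-h_\theta(e_i)$. △

Let $\mathcal V\subset C(\Theta)$ be the linear span of the functions
$$\theta\mapsto\sum_{j=1}^l h_\theta(p_j),\qquad\text{where }\sum_jp_j=0\text{ and }p_1,\dots,p_l\text{ do not span }\mathbb R^n.\tag{2.4}$$
It contains each width function $\theta\mapsto h_\theta(p)+h_\theta(-p)$. The next statement includes the classical lemma of Süss [11].

**Proposition 2.3 (separated families).** *Two bodies are alike if and only if they are translates ($n\ge3$), or have equal widths in all directions ($n=2$). If the family is separated, then $\mathcal V$ separates the points of $\Theta$.*

**Proof.** Projecting a body onto a subspace restricts its support function to that subspace. So two bodies are alike exactly when $g=h_1-h_2$ is linear on each hyperplane through the origin.

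For $n=2$ this says that $g$ is odd, which is equality of widths. For $n\ge3$ any two vectors lie in such a hyperplane, so it says that $g$ is linear.

If all the functions (2.4) agree at $\theta$ and $\theta'$, the cases $l=2,3$ show that $h_\theta-h_{\theta'}$ is odd and additive on each hyperplane. It is then linear there. △

# 3 Rolling the Wall

Let $u\colon[0,1]\to S$ be smooth. A vector field $f(t)\perp u(t)$ is *parallel* if $\dot f=-\langle\dot u,f\rangle u$. Parallel fields have constant inner products.

**Lemma 3.1 (rolling).** *Let $x$ be $u(0)$-flat with level $\beta$, and let $\xi(t,\theta)$ solve*
$$\dot\xi=-\kappa u,\qquad\kappa:=\langle\dot u,\xi\rangle+\tfrac d{dt}h_\theta(u),\qquad\xi(0,\cdot)=x.\tag{3.1}$$
*Then $\xi(t,\cdot)$ is $u(t)$-flat with level $\beta$, and $x\rightsquigarrow\xi(1,\cdot)+a$ for some $a\in\mathbb R^n$. For every parallel field $f$,*
$$\langle f(1),\xi(1,\theta)\rangle=\langle f(0),x(\theta)\rangle+\int_0^1\big(h_\theta(u)-\beta\big)\langle\dot u,f\rangle\,dt.\tag{3.2}$$

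**Proof.** By (3.1), $\langle u,\xi\rangle+h_\theta(u)$ has zero derivative, so it equals $\beta$. Consequently
$$\tfrac d{dt}\langle f,\xi\rangle=\langle\dot f,\xi\rangle=-\langle\dot u,f\rangle\big(\beta-h_\theta(u)\big),$$
which gives (3.2).

The multiplier $\kappa$ may be negative, but Gronwall's inequality gives $|\kappa|\le M$ uniformly in $\theta$. Put $a(t):=-M\int_0^tu$. Then $\xi+a$ has velocity $-(\kappa+M)u$, and all the bodies touch the wall $(u,\beta+\langle u,a\rangle)$. Thus $\xi+a$ solves (1.2) for this Lipschitz control. △

A *flip* of a $u$-flat placement is a push $P_{-u,b}$ that brings every body into contact. It produces a $(-u)$-flat placement with the same component in $u^\perp$.

Along a finite sequence of rolls and flips, carry an orthonormal frame of $u^\perp$, parallel during rolls and unchanged at flips. Formula (3.2) gives the following rule.

**(R)** Up to an additive constant, each coordinate in this frame increases by a function of $\theta$ that does not depend on the placement. Performing the sequence backward subtracts that function, again up to a constant.

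A flat placement is determined by its level and these coordinates. So retracing a sequence restores the placement up to a constant vector.

**Lemma 3.2 (common translations).** *If $x$ is $\nu$-flat, then $x\rightsquigarrow x+a$ for every $a\in\mathbb R^n$.*

**Proof.** For $a=s\nu$, push the bodies far in the direction $\nu$ by a flip, and then push them back to the desired level.

Now take a basis $\nu_1,\dots,\nu_n$ of unit vectors. Rolling to the normal $\nu_j$ and back gives $x+a_j$ for some $a_j\in\mathbb R^n$. Insert a translation by $s_j\nu_j$ between the two rolls. By Proposition 2.2(a), we get $x\rightsquigarrow x+a_j+s_j\nu_j$ for every $s_j\in\mathbb R$. The set $\{a\mid x\rightsquigarrow x+a\}$ is closed under addition, so it is all of $\mathbb R^n$. △

Fix orthonormal vectors $\nu,e$. A *circuit* at $(\nu,e)$ is a finite concatenation, beginning and ending at $(\nu,e)$, of two kinds of pieces:

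- arcs $t\mapsto(u(t),\gamma(t))$, where $\gamma$ is a smooth curve on $S$ with $\dot\gamma\ne0$, and $u=-\dot\gamma/\|\dot\gamma\|$;
- flips $(u,\gamma)\to(-u,\gamma)$.

On each arc, $\gamma$ is a parallel field along $u$ and $\langle\dot u,\gamma\rangle=\|\dot\gamma\|$. By (3.2), following a circuit increases the coordinate $\langle e,x(\theta)\rangle$, up to a constant, by the anisotropic length
$$\ell_\gamma(\theta):=\int h_\theta(-\dot\gamma)\,dt.\tag{3.3}$$
Let $\mathcal G(\nu,e)$ be the set of differences $\ell_{\gamma_1}-\ell_{\gamma_0}$ over circuits at $(\nu,e)$. It is an additive subgroup of $C(\Theta)$, because circuits can be concatenated.

**Lemma 3.3 (lengths of circuits).** *The closure of $\mathcal G(\nu,e)$ contains $\mathcal V$.*

**Proof.** We first show that the length (3.3) of any closed geodesic polygon on $S$ through $e$ is a uniform limit of lengths of circuits. For $n=2$ the polygon becomes a circuit once flips are inserted. For $n\ge3$, insert at each vertex a short smooth immersed loop that turns the incoming direction into the outgoing one. Do the same at the beginning and the end to match $\nu$. Such loops can be arbitrarily short because $\dim S\ge2$, and each contributes at most $\rho$ times its ordinary length.

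Now take $p_1,\dots,p_l$ as in (2.4), omitting zero vectors, and a unit vector $e_*$ orthogonal to all of them. Let $\sigma$ be the closed polygonal path from $0$ that has velocity $-p_j$ during the $j$-th unit of time. For $\tau>0$, the curve
$$\gamma_\tau:=\frac{e_*+\tau\sigma}{\|e_*+\tau\sigma\|}$$
is a closed geodesic polygon through $e_*$, and $\dot\gamma_\tau=\tau\dot\sigma+O(\tau^2)$. Its length (3.3) is
$$\tau\sum_jh_\theta(p_j)+O(\tau^2),$$
uniformly in $\theta$.

Take a closed polygon through $e$ and $e_*$, and compare it with the same polygon with $k$ copies of $\gamma_{s/k}$ inserted at $e_*$, where $s>0$. The difference of their lengths tends to $s\sum_jh_\theta(p_j)$ as $k\to\infty$. Since the closure of $\mathcal G(\nu,e)$ is a group, it contains $\mathcal V$. △

For a $\nu$-flat placement $x$, put
$$q(\theta):=\langle e,x(\theta)\rangle+h_\theta(e),\qquad w(\theta):=h_\theta(e)+h_\theta(-e).\tag{3.4}$$

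**Proposition 3.4 (shape-dependent barriers).** *Let $A^\pm\in\mathcal G(\nu,\pm e)$, $k\in\mathbb N$ and $c\in\mathbb R$. Each of the operations*
$$q\mapsto\min\{q,\ c-kA^+\},\qquad q\mapsto\max\{q,\ c+w+kA^-\}\tag{3.5}$$
*can be performed exactly by a control, with the component of $x$ in $e^\perp$ unchanged at the end.*

**Proof.** Write $A^+=\ell_{\gamma_1}-\ell_{\gamma_0}$. Follow $\gamma_1$ forward $k$ times and then $\gamma_0$ backward $k$ times, carrying a frame whose first vector is $e$. The placement is again $\nu$-flat, the first frame vector is again $e$, and $q$ has become $q+kA^++c'$ for a constant $c'$.

Apply the push $P_{e,c+c'}$. It preserves $\nu$-flatness and changes only the first coordinate. Now retrace all the circuits. By (R), the result is the first operation in (3.5), up to a constant vector. Lemma 3.2 removes that vector.

Replacing $e$ by $-e$ replaces $q$ by $w-q$, which gives the second operation. △

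# 4 Reaching Flat and Layered Placements

The operations (3.5) compare the current state only with a barrier, never with another state. The lattice form of the Stone–Weierstrass theorem therefore does not apply. We use the following substitute, proved in [14] for affine functions on compact subsets of Euclidean space.

**Lemma 4.1 (successive minima and maxima).** *Suppose that $\mathcal V$ separates points. Let $\mathcal S\subset C(\Theta)$ be nonempty and stable under $q\mapsto\min\{q,\phi\}$ and $q\mapsto\max\{q,\phi\}$ for all $\phi\in\mathcal V+\mathbb R$. Then $\mathcal S$ is dense in $C(\Theta)$.*

**Proof.** Fix $f\in C(\Theta)$ and $\varepsilon>0$. Call a compact set $Z\subset\Theta$ *good* if $|q-f|<\varepsilon$ on $Z$ for some $q\in\mathcal S$, and *bad* otherwise. Suppose that $\Theta$ is bad. The sets $\{|q-f|<\varepsilon\}$ are open, so the intersection of a chain of bad sets is bad. Zorn's lemma gives a minimal bad set $Z$, which is nonempty.

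By compactness there is $\Phi=(\Phi_1,\dots,\Phi_l)$, with $\Phi_j\in\mathcal V$, such that $\Phi(\theta)=\Phi(\theta')$ implies $|f(\theta)-f(\theta')|<\varepsilon/2$. Let $\theta_0$ maximize $\|\Phi\|$ on $Z$, and put
$$c:=f(\theta_0),\qquad a:=\langle\Phi(\theta_0),\Phi(\theta_0)-\Phi\rangle\in\mathcal V+\mathbb R.$$
On $Z$ we have $a\ge\frac12\|\Phi(\theta_0)-\Phi\|^2$. After multiplying $a$ by a large constant, we may thus assume that
$$a\ge|f-c|\quad\text{on }Z\cap\{|f-c|\ge\varepsilon/2\}.\tag{4.1}$$

The set $Z':=Z\cap\{a\ge\varepsilon/2\}$ omits $\theta_0$, so it is good. Take a corresponding $q\in\mathcal S$ and set
$$\tilde q:=\max\{\min\{q,c+a\},\,c-a\}\in\mathcal S.$$
At each point of $Z$, the value $\tilde q$ is the projection of $q$ onto $[c-a,c+a]$. By (4.1), this interval contains a number within $\varepsilon/2$ of $f$.

On $Z'$, the value $\tilde q$ lies between $q$ and that number, so $|\tilde q-f|<\varepsilon$. On $Z\setminus Z'$ we have $|\tilde q-c|\le a<\varepsilon/2$, and $|f-c|<\varepsilon/2$ by (4.1). Hence $Z$ is good, a contradiction. △

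**Theorem 4.2 (flat placements).** *Let the family be separated, and let $x_0\in X$. Every flat placement belongs to $\overline{\mathcal R}(x_0)$. If $\Theta$ is finite, it belongs to $\mathcal R(x_0)$.*

**Proof.** Let the target be $\nu$-flat. A push and Lemma 3.2 make $x_0$ into a $\nu$-flat placement with the right level. It remains to adjust the coordinates in an orthonormal basis of $\nu^\perp$, one at a time. Fix a basis vector $e$ and use the notation (3.4).

Given a $\nu$-flat $x\in\overline{\mathcal R}(x_0)$, let $\mathcal S$ consist of the functions $q$ of those placements in $\overline{\mathcal R}(x_0)$ that have the same component in $e^\perp$ as $x$. This set is nonempty and closed. It satisfies the hypothesis of Lemma 4.1 by Propositions 2.2(c) and 3.4, Lemma 3.3, and the inclusion $w\in\mathcal V$. So $\mathcal S=C(\Theta)$, which proves the first assertion.

Now let $\Theta$ be finite. A real vector space is not a finite union of proper subspaces, so some function in $\mathcal V$ is injective. By Lemma 3.3, we can number $\Theta=\{\theta_1,\dots,\theta_m\}$ and find $A^\pm\in\mathcal G(\nu,\pm e)$ with
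$$A^\pm(\theta_1)<\dots<A^\pm(\theta_m).$$
Let $f$ be the desired function $q$. For $j=1,\dots,m$, apply both operations (3.5), choosing the constants so that both barriers equal $f(\theta_j)$ at $\theta_j$. This sets $q(\theta_j)=f(\theta_j)$. If
$$k\min_{i,\pm}\big(A^\pm(\theta_{i+1})-A^\pm(\theta_i)\big)\ge2\|f\|_\infty+2\rho,\tag{4.2}$$
then at each $\theta_i$ with $i<j$ the upper barrier is at least $f(\theta_i)$ and the lower barrier is at most $f(\theta_i)$. The values already set are therefore preserved. △

Call a placement *layered* if, for some $\nu\in S$, its *height* $\langle\nu,x(\theta)\rangle+h_\theta(\nu)$ takes finitely many values.

**Lemma 4.3 (building layers).** *If the height of $x$ takes $l$ values, then $x$ is obtained from a $\nu$-flat placement by $3(l-1)$ pushes.*

**Proof.** We work backward and remove one layer. Let $c_1>c_2$ be the two largest heights, and let $Z$ be the open and closed set on which the height is $c_1$. In a plane containing $u_0:=\nu$, take unit vectors $u_1,u_2$ at oriented angles $60^\circ$ and $120^\circ$ from $\nu$.

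Put $x^0:=x$ and $b_0:=c_1$. For $j=0,1,2$, define
$$x^{j+1}:=x^j+s_ju_j\ \text{ on }Z,\qquad x^{j+1}:=x\ \text{ off }Z,$$
with the following continuous functions $s_j$.

For $j=0,1$, set $b_{j+1}:=\|x^j\|_\infty+\rho$. Choose $s_j$ so that in $x^{j+1}$ the bodies indexed by $Z$ touch the wall $(u_{j+1},b_{j+1})$. This wall confines $x^j$, and $\langle u_j,u_{j+1}\rangle=1/2$, so $s_j\ge0$.

Choose $s_2$ so that $x^3$ has height $c_2$ on $Z$. There $x^2$ has height at least $c_1$, and $\langle u_2,\nu\rangle=-1/2$, so $s_2>0$.

For each $j=0,1,2$, the wall $(u_j,b_j)$ confines $x^j$ and touches its bodies indexed by $Z$. Hence $P_{u_j,b_j}x^{j+1}=x^j$. The placement $x^3$ has $l-1$ heights, and induction completes the proof. △

# 5 Obstructions to Controllability

**Proposition 5.1 (alike bodies stay together).** *If $K_\theta$ and $K_{\theta'}$ are alike, then every $y\in\mathcal R(x_0)$ satisfies*
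$$\|y(\theta)-y(\theta')\|\le\|x_0(\theta)-x_0(\theta')\|+10\rho.$$

**Proof.** If $n\ge3$, then $K_\theta=K_{\theta'}+a$ with $\|a\|\le2\rho$. The functions $x(\cdot,\theta)+a$ and $x(\cdot,\theta')$ solve the same inclusion, so the estimate holds with $4\rho$.

Let $n=2$ and use the notation of (2.2). The function $g$ is odd and $2\rho$-Lipschitz. Put $e(\alpha):=(\cos\alpha,\sin\alpha)$, and define
$$G(\alpha):=\int_0^\alpha g(e'(s))\,ds,\qquad V(d):=\max_\alpha\big\{\langle e(\alpha),d\rangle+G(\alpha)\big\}.$$
Oddness of $g$ makes $G$ periodic with period $2\pi$, and $\max G-\min G\le2\pi\rho$. Moreover,
$$\|d\|+\min G\le V(d)\le\|d\|+\max G.$$

Consider the odd function $\psi(v):=\langle v,d\rangle+g(v)$ on $S$. If it vanishes at two nonparallel vectors $v,v'$, then
$$|\langle v\pm v',d\rangle|=|g(v)-g(\mp v')|\le2\rho\|v\pm v'\|.$$
Since $v+v'\perp v-v'$, this forces $\|d\|\le2\sqrt2\rho$.

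Suppose that $\|d\|>2\sqrt2\rho$, and let $\alpha_*$ attain the maximum in $V(d)$. The maximized function has derivative $\psi(e'(\alpha))$, which vanishes only at $\alpha_*$ and $\alpha_*+\pi$ modulo $2\pi$. So the maximizer is unique and $\nabla V(d)=e(\alpha_*)$. Also, $\psi(e'(\alpha))$ has the sign of
$$\sin(\alpha_*-\alpha)=\langle e(\alpha_*),e'(\alpha)\rangle.$$
Thus $\langle\nabla V(d),u\rangle$ has the sign of $\psi(u)$ for every $u\in S$.

By (2.2), $V(d(t))$ is nonincreasing while $\|d(t)\|>2\sqrt2\rho$. Consequently
$$\|d(t)\|\le\max\{\|d(0)\|,2\sqrt2\rho\}+2\pi\rho\le\|d(0)\|+10\rho.$$
△

The second obstruction holds whatever the shapes are. A connected family cannot be spread along many long spokes, because the spokes keep the wall away from their center at all earlier times.

**Theorem 5.2 (connected families).** *If $\Theta$ is not totally disconnected, then $\overline{\mathcal R}(x_0)\ne X$ for every $x_0\in X$.*

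**Proof.** Fix $R>\max\{50\rho,\|x_0\|_\infty\}$. Take a finite set $\mathcal N\subset S$ such that every unit vector is within $0.1$ of it.

The space $\Theta$ contains a continuum with more than one point. Every neighborhood of a point of such a continuum contains a subcontinuum with more than one point, by the boundary bumping theorem [19, Chapter V]. So there are pairwise disjoint nondegenerate continua $\Theta_v\subset\Theta$, $v\in\mathcal N$. By Tietze's theorem there is $y\in X$ with
$$y(\Theta_v)=[0,2R]\,v\quad\text{for all }v\in\mathcal N.$$
Suppose that a control gives $\|x(T,\cdot)-y\|_\infty\le0.01R$. Since the final wall confines $x(T,\cdot)$, we have $b(T)>R+\rho$. Let $t_0\ge0$ be the smallest time such that $b\ge R+\rho$ on $[t_0,T]$.

On this interval a body moves only when $\langle u,x\rangle\ge R$. This has two consequences. First, a trajectory that meets the open ball $\{\|x\|<R\}$ is constant on $[t_0,T]$. Second, $\frac d{dt}\|x\|^2\le-2R\|\dot x\|$, which gives the classical length estimate (cf. [18])
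$$\|x(t_0,\theta)-x(T,\theta)\|\le\frac{\|x(t_0,\theta)\|^2-\|x(T,\theta)\|^2}{2R}.\tag{5.1}$$

Choose $v\in\mathcal N$ within $0.1$ of $u_0:=u(t_0)$. On $\Theta_v$, the continuous function $\|x(t_0,\cdot)\|$ is less than $R$ where $y=0$, and at least $1.99R$ where $y=2Rv$. By connectedness, some $\theta\in\Theta_v$ satisfies
$$\|x(t_0,\theta)\|=1.1R.\tag{5.2}$$
For this $\theta$ we have $R\le\|x(T,\theta)\|\le1.1R$. Hence the right side of (5.1) is at most $0.105R$, and $\|y(\theta)-1.1Rv\|\le0.11R$. It follows that
$$\|x(t_0,\theta)-1.1Ru_0\|\le(0.105+0.01+0.11+0.11)R=0.335R.$$
Both vectors on the left have norm $1.1R$, so
$$\langle u_0,x(t_0,\theta)\rangle\ge1.1R-\frac{(0.335R)^2}{2.2R}>1.04R.$$
Therefore $b(t_0)>1.04R-\rho>R+\rho$, and minimality forces $t_0=0$. Now (5.2) contradicts $R>\|x_0\|_\infty$. △

# 6 Controllability Criteria and Minimal Time

**Theorem 6.1 (controllability of the sweeping process).** *Let $n\ge2$, $L_u,L_b>0$, $1\le p<\infty$ and $x_0\in X$. The following hold for system* (1.1)–(1.2) *with free final time.*

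**(i)** *$\mathcal R(x_0)=X$ if and only if the family is separated and $\Theta$ is finite.*

**(ii)** *$\overline{\mathcal R}(x_0)=X$ if and only if the family is separated and $\Theta$ is totally disconnected.*

**(iii)** *$\mathcal R(x_0)$ is dense in $L^p(\mu;\mathbb R^n)$ for every Borel probability measure $\mu$ on $\Theta$ if and only if the family is separated.*

**(iv)** *$\overline{\mathcal R}(x_0)$ contains all flat placements if and only if the family is separated.*

*In each affirmative case, for a given target and accuracy, one control serves all initial placements in a given bounded subset of $X$.*

**Proof.** Separation is necessary in all four assertions by Proposition 5.1. In (iii), take $\mu$ with two atoms at the indices of alike bodies. Sufficiency in (iv) is Theorem 4.2.

(i) If $\Theta$ is finite, every placement is layered, so Theorem 4.2 and Lemma 4.3 apply.

For the converse, consider the placements reachable in time at most $k$. They are bounded by (2.1) and Gronwall's inequality, and equicontinuous by (2.3). Hence $\mathcal R(x_0)$ lies in a countable union of compact sets. If $\Theta$ is infinite, then $X$ is an infinite-dimensional Banach space, and Baire's theorem gives $\mathcal R(x_0)\ne X$.

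(ii) For a separated family, Theorem 4.2, Lemma 4.3 and Proposition 2.2(c) show that
$$\overline{\mathcal R}(x_0)\text{ contains every layered placement.}\tag{6.1}$$
If $\Theta$ is totally disconnected, locally constant functions are dense in $C(\Theta)$. So a small displacement along a fixed $\nu$ makes any target layered. The converse is Theorem 5.2.

(iii) It suffices to approximate a continuous target $y$. Let $H$ be its height in a direction $\nu$, and let $0<\varepsilon<1$. Choose numbers $c_0<\dots<c_l$, with gaps less than $\varepsilon$, such that $c_0<H<c_l$ and $\mu\{H=c_j\}=0$ for all $j$. For small $\tau>0$, the compact set
$$\Theta':=\{\theta\mid|H(\theta)-c_j|\ge\tau\text{ for all }j\}$$
has measure greater than $1-\varepsilon$. On $\Theta'$, the target is within $\varepsilon$ of a layered placement.

Apply (6.1) to the subfamily indexed by $\Theta'$, starting the control from a distant wall that confines the whole family. We obtain $x\in\mathcal R(x_0)$ with $\|x-y\|\le2\varepsilon$ on $\Theta'$.

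To bound the remaining bodies, apply the $2n$ pushes $P_{\pm e_i,b}$ with $b:=\|y\|_\infty+\rho$. Each projects $x(\theta)$ onto a half-space containing $y(\theta)$, so no error increases. Afterward all coordinates have absolute value at most $b+\rho$. The $p$-th power of the $L^p$ error is thus at most $(2\varepsilon)^p+C\varepsilon$, with $C$ independent of $\varepsilon$.

The last assertion of the theorem follows by applying Proposition 2.2(d) first. △

We now take the rate bounds into account. Let $T(x_0,y)$ be the infimum of the durations of the controls (1.1) that steer $x_0$ to $y$.

**Theorem 6.2 (order of the minimal time).** *Let the family be finite and separated. There is a constant $C$, depending only on the family, $n$, $L_u$ and $L_b$, such that*
$$T(x_0,y)\le C\big(1+\|x_0\|_\infty+\|y\|_\infty\big).$$
*If $\delta$ is the Hausdorff distance between $K_\theta$ and $K_{\theta'}$, $\theta\ne\theta'$, then*
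$$T(x_0,y)\ge\frac{\|y(\theta)-y(\theta')\|-\|x_0(\theta)-x_0(\theta')\|-\delta}{\delta L_u}.$$
*In particular, for nonconstant $y$, the time $T(x_0,sy)$ has exact order $s$ as $s\to\infty$.*

**Proof.** The lower bound is (2.3). For the upper bound, put $D:=1+\|x_0\|_\infty+\|y\|_\infty$. Fix $\nu$, the basis of $\nu^\perp$, and the circuits used in Theorem 4.2, independently of $x_0$ and $y$.

The flat placement in Lemma 4.3 has norm $O(D)$, so (4.2) holds with $k=O(D)$. The whole construction then consists of a bounded number of pushes, common translations, and *blocks*. A block is a $k$-fold repetition of one fixed circuit, forward or backward.

On a placement of norm $O(D)$, a push to a level $O(D)$ takes time $O(D)$. So does a translation by a vector of norm $O(D)$, since Lemma 3.2 uses a bounded number of pushes and rolls, with $M=O(D)$ in Lemma 3.1. These operations preserve the bound $O(D)$ on the norm. It remains to perform a block in time $O(D)$, with the same bound on the norm. We may insert translations, since they affect only the constants in (R).

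For a forward block at $(\nu,e)$, first translate the placement to level $0$, and then translate it by $\Lambda De$, where $\Lambda$ is a large constant. Follow the solution $\xi$ of (3.1) on each arc, and let each flip end at level $0$. By (3.2), each coordinate in the moving frame changes by $O(1)$ per circuit. Throughout the block, therefore,
$$\xi=\Lambda D\gamma+O(D),\qquad\kappa=\Lambda D\|\dot\gamma\|+O(D),$$
with implied constants independent of $\Lambda$. For large $\Lambda$ we get $\kappa\ge0$. So $\xi$ itself solves (1.2) with $b\equiv0$, and each arc takes time $O(1)$.

At a flip, all points $z$ of the bodies satisfy $-2\rho\le\langle u,z\rangle\le0$, and also $\langle\gamma,z\rangle\ge0$ if $\Lambda$ is large. Raise $b$ to $2\rho$ and turn the normal from $u$ to $-u$ along the half-circle through $-\gamma$. No body moves. Lowering $b$ to $0$ then completes the flip, in total time $O(1)$.

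Thus a forward block takes time $O(D)$. For a backward block, translate by $-\Lambda De$ instead, and turn through $\gamma$ at the flips. △

For a separated ensemble, the free-time Mayer problem has the same value as if every body had its own wall.

**Corollary 6.3 (value of the Mayer problem).** *Let the family be separated, let $\mu$ be a Borel probability measure on $\Theta$, and let $\varphi\colon\Theta\times\mathbb R^n\to\mathbb R$ be bounded and continuous. Then*
$$\inf_{y\in\mathcal R(x_0)}\int\varphi(\theta,y(\theta))\,d\mu=\int\inf_{z\in\mathbb R^n}\varphi(\theta,z)\,d\mu.$$

**Proof.** Let $(z_j)$ be dense in $\mathbb R^n$. The right side is the limit, as $l\to\infty$, of $\int\min_{j\le l}\varphi(\theta,z_j)\,d\mu$. Each of these integrals is the cost of a simple Borel function. By Theorem 6.1(iii), that function is an almost everywhere limit of reachable placements. Bounded convergence gives the inequality $\le$, and the reverse inequality is immediate. △

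**Example 6.4 (sorting balls at the best rate).** Let $K_r=r\mathbb B$. In a fixed coordinate plane take
$$\gamma(t)=(\cos L_ut,\sin L_ut),\qquad u(t)=(\sin L_ut,-\cos L_ut),\qquad b=0.$$
The trajectory $x(t,r)=rL_ut\,\gamma(t)-r\,u(t)$ stays in contact with the wall and has velocity $-rL_u^2t\,u(t)$. So it solves (1.2), and
$$\|x(t,r)-x(t,r')\|=|r-r'|\sqrt{1+L_u^2t^2}.$$
By (2.3), this one control separates every pair of distinct balls to any prescribed larger distance within $2/L_u$ of the least possible time. In particular, the coefficient $\delta L_u$ in (2.3) is sharp.

**Example 6.5 (the role of dimension).** A disc and a Reuleaux triangle of the same width are alike in $\mathbb R^2$. No control increases their distance by more than $10\rho$. Regarded as flat bodies in $\mathbb R^3$, they are not alike, and they can be steered exactly to any two positions. In the plane, the same is possible for a disc and any noncircular ellipse.

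**Example 6.6 (a wall that measures volume).** Let $n\ge3$. Let $\Theta$ consist of all bodies $K\subset(1+\sqrt n)\mathbb B$ with $h_K(e_i)=0$ for $i=1,\dots,n$. This family is separated, and it is compact by Blaschke's selection theorem. Every body in $\mathbb B$ has the form $x+K$ with $K\in\Theta$ and $\|x\|\le\sqrt n$.

The target $y(K):=\operatorname{vol}(K)\,e_1$ is continuous and $e_n$-flat. By Theorem 6.1(iv), for each $\varepsilon>0$ there is one motion of the wall with the following effect: whichever convex body is put in the unit ball, its largest first coordinate at the end differs from its volume by less than $\varepsilon$. The volume can be replaced by any continuous translation-invariant function of the body.
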